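# Exact conjugate formulas for composite functions require local K-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general formulas for the conjugate of a convex composite function $f_0+g\circ F$ rely on $K$-convexity, either directly or through joint convexity of a perturbation function. Many convex composite functions violate this requirement because their convexity comes from the curvature of $g$. We determine whether some other formula can handle them. We allow every formula that combines finitely many copies of $g^*$ through an arbitrary convex set. We only ask that the formula, and the convexity of the composite function, survive small translations and dilations of the epigraph of $g$. For finite convex $g$ and Lipschitz $F$ on a compact domain, such a formula exists if and only if $K$-convexity holds locally. In that case a finite maximum of standard formulas suffices. The same condition characterizes when the composite function has an extended formulation in terms of $g$. For approximate formulas $K$-convexity can be dropped: if $g$ is smooth and the composite function is strongly convex, a new formula attains error $\varepsilon$ with $(\log(1/\varepsilon))^{O(1)}$ copies of $g^*$. For smooth nondegenerate data that are not locally $K$-convex, $\Omega(\log(1/\varepsilon))$ copies are necessary.

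## 1. Introduction

Let $g:\mathbb R^m\to\mathbb R$ be convex, and let $f_0:X\to\mathbb R$ and $F:X\to\mathbb R^m$ be defined on a convex set $X\subseteq\mathbb R^n$. We study the composite function
$$h(x)=f_0(x)+g(F(x)).$$
A central result in the convex analysis of such functions is the formula
$$h^*(v)=\min_{y\in\mathbb R^m}\ \big(f_0+\langle y,F\rangle\big)^*(v)+g^*(y).\tag{1.1}$$
It is classically proved when the inner map is convex and the outer function is monotone for the order defined by a cone $K$ [4, 5, 7, 15, 20]. For the orthant, this hypothesis is the composition rule of disciplined convex programming [13], whose applications correspond to extended formulations [17].

Vielma [24] derives (1.1) without mentioning cones, from joint convexity of the perturbation function $f(x,u)=f_0(x)+g(F(x)+u)$. He also shows that for closed convex $g$ this assumption amounts to the existence of a suitable cone. Gissler and Hoheisel [11] examine when a convex $g\circ F$ admits such a cone. Often it does not. For smooth data and $y=\nabla g(F(x))$ we have
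$$\nabla^2h(x)=\nabla^2\big(f_0+\langle y,F\rangle\big)(x)+\nabla F(x)^\top\nabla^2g(F(x))\nabla F(x).\tag{1.2}$$
$K$-convexity makes the first term positive semidefinite and ignores the second. Yet the second term is what makes a nonlinear least squares objective convex near a nondegenerate zero of its residual.

These works describe the reach of one formula. They leave open whether another formula, perhaps using $g^*$ many times and in nested ways, could exploit the second term in (1.2). We prove three results on this question.

1. An exact formula exists if and only if $K$-convexity holds locally. Whenever any formula exists, (1.1) applied to finitely many pieces of the domain is one (Theorem 3.1). No differentiability is assumed.
2. For smooth $g$ and strongly convex $h$, a formula with polylogarithmically many copies of $g^*$ has error $\varepsilon$, with no $K$-convexity (Theorem 3.3).
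3. Without local $K$-convexity, logarithmically many copies are needed (Theorem 3.5).

We know of no earlier result that covers all formulas in this way. The obstructions to conic lifts in [9, 12, 22] restrict the available cones, whereas here every convex set is free and only the uses of $g$ are counted.

Several tools come from elsewhere. Gluing local descriptions by a convex hull is standard [6, 14]. Our finite coloring argument is in the spirit of [9] and of the midpoint lemma of [16]. The link between randomized protocols and extended formulations is due to [8], and the last step of our lower bound resembles the cut-and-paste property in [1]. The logarithmic rates recall those for polyhedral approximation of the second-order cone [3].

Section 2 defines formulas and Section 3 contains the main results. Section 4 relates them to $K$-convexity and gives examples. The longer proofs are in Section 5.

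### 1.1. Notation and assumptions

Throughout, $X\subseteq\mathbb R^n$ is nonempty, compact and convex, $f_0:X\to\mathbb R$ is continuous, $F:X\to\mathbb R^m$ is Lipschitz, and $g:\mathbb R^m\to\mathbb R$ is convex. Scalar functions on $X$ are extended by $+\infty$.

We write $\mathbb B(x,\delta)$ for a closed Euclidean ball and $\operatorname{rint}$ for relative interior. For a set $R$, $\delta_R$ is its convex indicator and $1_R$ is its zero-one indicator. The vertical unit vector of $\mathbb R^m\times\mathbb R$ is $e=(0,1)$. For differentiable $\phi$ we let
$$D_\phi(w,w')=\phi(w)-\phi(w')-\langle\nabla\phi(w'),w-w'\rangle .$$

## 2. Convex formulas

### 2.1. The perturbation based formula

The perturbation function and the Lagrangian are
$$f(x,u)=f_0(x)+g(F(x)+u),\qquad l(x,y)=f_0(x)+\langle y,F(x)\rangle-g^*(y).$$
For nonempty $R\subseteq X$ let
$$\rho_R^g(v)=\inf_{y\in\mathbb R^m}\ \big(f_0+\langle y,F\rangle+\delta_R\big)^*(v)+g^*(y).\tag{2.1}$$
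Fenchel's inequality gives $(h+\delta_R)^*\le\rho^g_R$. Under our assumptions the conjugate formula of [24, Section 3] reads as follows.

**Theorem 2.1 ([24]).** *If $f$ is convex, then $h^*=\rho_X^g$ and the infimum in (2.1) is attained.*

### 2.2. General formulas

For a closed proper convex function $\phi$ on $\mathbb R^m$, the cone over its epigraph is
$$\mathcal C(\phi)=\operatorname{cl}\{s(1,w,t):\ s\ge0,\ t\ge\phi(w)\}\subseteq\mathbb R^{m+2}.$$

**Definition 2.2.** A *formula with $N$ calls* is a convex set $Z\subseteq\mathbb R^n\times\mathbb R\times(\mathbb R^{m+2})^N$. Its value at $\phi$ is the convex function
$$Z[\phi](v)=\inf\{\tau:\ (v,\tau,\lambda_1,\dots,\lambda_N)\in Z,\ \ \lambda_1,\dots,\lambda_N\in\mathcal C(\phi)\}.$$

The set $Z$ need not be closed or finitely described, and it may depend on $f_0$, $F$ and $g$ in any way. For example, $\rho_R^g=Z[g^*]$ for the formula with one call
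$$Z=\{(v,\tau,(1,y,b)):\ \tau\ge(f_0+\langle y,F\rangle+\delta_R)^*(v)+b\}.$$
Sums, maxima, infimal convolutions, convex hulls, perspectives, affine substitutions and partial minimizations of formulas are again formulas. Indeed, each of these operations only adds convex constraints and auxiliary variables, and the latter can be projected out.

We identify $\lambda=(\mu,y,b)$ with the affine function
$$\lambda(w,t)=\mu t-\langle y,w\rangle+b .$$
Then $\lambda\in\mathcal C(g^*)$ if and only if $\lambda\ge0$ on $\operatorname{epi}g$. In that case $\mu\ge0$. Since $g$ is finite, $\mu=0$ forces $\lambda$ to be a nonnegative constant.

### 2.3. Perturbations of the outer function

A formula tested on a single $g$ could simply store the answer. To exclude this we test it on a family with $m+2$ parameters.

**Definition 2.3.** For $\theta=(\sigma,u,c)\in(0,\infty)\times\mathbb R^m\times\mathbb R$ let
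$$g_\theta(w)=\sigma g\big((w+u)/\sigma\big)+c,\qquad h_\theta=f_0+g_\theta\circ F.$$
We write $\theta_0=(1,0,0)$.

Thus $\operatorname{epi}g_\theta=\sigma\operatorname{epi}g+(-u,c)$ and $g_\theta^*=\sigma g^*-\langle u,\cdot\rangle-c$. These perturbations preserve $\operatorname{dom}g^*$, and hence every monotonicity property of $g$. In particular, when Theorem 2.1 applies to $g$, it applies to every $g_\theta$ with the same set $Z$.

## 3. Composite functions

Our main result characterizes the existence of exact formulas.

**Theorem 3.1.** *The following are equivalent.*

**(a)** *There is a formula $Z$ such that, for all $\theta$ near $\theta_0$, $h_\theta$ is convex and $h_\theta^*=Z[g_\theta^*]$.*

**(b)** *There is a formula $Z$ such that $h_\theta=Z[g_\theta]$ for all $\theta$ near $\theta_0$.*

**(c)** *For every $\bar x\in X$ there is $\delta>0$ such that $l(\cdot,y)$ is convex on $X\cap\mathbb B(\bar x,\delta)$ for all $y\in\partial g(\mathbb B(F(\bar x),\delta))$.*

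**(d)** *Every point of $X\times\{0\}$ has a convex neighborhood on which $f$ is convex.*

**(e)** *There are compact convex sets $X_1,\dots,X_N$ with union $X$ such that, for all $\theta$ near $\theta_0$, $h_\theta$ is convex and*
$$h_\theta^*(v)=\max_{1\le j\le N}\ \min_{y\in\mathbb R^m}\ \big(f_0+\langle y,F\rangle+\delta_{X_j}\big)^*(v)+g_\theta^*(y)\qquad\forall v\in\mathbb R^n.\tag{3.1}$$

Proposition 4.1 identifies (c) with local $K$-convexity.

The idea behind its necessity is to slide $\operatorname{epi}g$ along one of its tangent hyperplanes. Suppose that $g$ is differentiable at $\bar w$, and put
$$y=\nabla g(\bar w),\qquad E_0=\operatorname{epi}g-(\bar w,g(\bar w)),\qquad p_x=\big(F(x),\langle y,F(x)\rangle-g^*(y)\big).$$
The set $p_x+\sigma E_0$ is the epigraph of $g_{\theta(x,\sigma)}$, where
$$\theta(x,\sigma)=\big(\sigma,\ \sigma\bar w-F(x),\ \langle y,F(x)-\bar w\rangle+(1-\sigma)g(\bar w)\big).\tag{3.2}$$
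All these epigraphs rest on the same hyperplane, and $h_{\theta(x,\sigma)}(x)=l(x,y)$.

**Proposition 3.2.** *Let $\Theta$ be an open set of parameters on which the conclusion of (a), or that of (b), holds for a formula $Z$. Let $B\subseteq X$ be convex and meet $\operatorname{rint}X$, and let $\sigma\in(0,1)$. If $\theta(x,1)$ and $\theta(x,\sigma)$ belong to $\Theta$ for all $x\in B$, then $l(\cdot,y)$ is convex on $B$.*

⟶ The proof is in Section 5.1.

**Proof of Theorem 3.1.** *(a) or (b) implies (c).* The gradients of $g$ are locally bounded. Hence (3.2) tends to $\theta_0$ as $(x,\bar w,\sigma)\to(\bar x,F(\bar x),1)$. For small $\delta$, Proposition 3.2 therefore shows that $l(\cdot,\nabla g(\bar w))$ is convex on $B=X\cap\mathbb B(\bar x,\delta)$ for every point of differentiability $\bar w\in\mathbb B(F(\bar x),2\delta)$.

The set of $y$ for which $f_0+\langle y,F\rangle$ is convex on $B$ is closed and convex. Each $\partial g(w)$ is the closed convex hull of the limits of gradients at points tending to $w$ [21, Theorem 25.6]. This gives (c).

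*(c) implies (d) and (e).* Fix $\bar x$ and let $Y=\operatorname{conv}\partial g(\mathbb B(F(\bar x),\delta))$, a compact subset of $\operatorname{dom}g^*$. We have $\partial g_\theta(w)=\partial g((w+u)/\sigma)$. So for $x\in X$ in a small ball around $\bar x$ and for $\theta$ near $\theta_0$,
$$\partial g_\theta(F(x))\subseteq Y,\qquad h_\theta(x)=\max_{y\in Y}\ f_0(x)+\langle y,F(x)\rangle-g_\theta^*(y).\tag{3.3}$$
Taking $\theta=(1,u,0)$ expresses $f$ locally as a maximum of jointly convex functions, which gives (d).

Cover $X$ by the interiors of finitely many such balls. Let $X_j$ be the intersections of these balls with $X$, and let $Y_j$ be the corresponding sets $Y$. By (3.3), $h_\theta$ is locally convex on $X$, hence convex. The minimax theorem [23] on $X_j\times Y_j$ gives $(h_\theta+\delta_{X_j})^*=\rho_{X_j}^{g_\theta}$, with the infimum attained in $Y_j$. Maximizing over $j$ gives (e).

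*(e) implies (a).* The right side of (3.1) is a formula with $N$ calls.

*(c) implies (b).* Let $Z_j$ consist of the points $(x,\tau,\xi_1,\dots,\xi_N)$ with $x\in X_j$, $\xi_i=0$ for $i\ne j$, and $\xi_j=(1,w,t)$ satisfying
$$f_0(x)+\langle y,F(x)-w\rangle+t\le\tau\qquad\forall y\in Y_j.$$
This set is convex. If $t\ge g_\theta(w)$, choosing $y\in\partial g_\theta(F(x))$ shows that $\tau\ge h_\theta(x)$. Equality is possible with $w=F(x)$. Since $h_\theta$ is convex, $Z=\operatorname{conv}\bigcup_jZ_j$ satisfies (b).

*(d) implies (c).* Let $f$ be convex on a product $B\times U$ of balls around $\bar x$ and $0$. For $x\in X$ near $\bar x$, $w$ near $F(\bar x)$ and $y\in\partial g(w)$, we have
$$l(x,y)=\min_{u\in U}\ f(x,u)-\langle y,u\rangle,$$
with the minimum attained at $u=w-F(x)$. The right side is convex in $x$. ∎

### 3.1. Approximate formulas without K-convexity

Formula (3.1) assigns one multiplier to each piece of a fixed cover. We now fix a family $\mathcal R=(R_1,\dots,R_N)$ of subsets of $X$ and optimize over all *fractional* partitions of $X$ by this family:
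$$\rho_{\mathcal R}(v)=\inf\left\{\Big(f_0+\sum_{i=1}^N\mu_i1_{R_i}\big(\langle y_i,F\rangle-g^*(y_i)\big)\Big)^*(v)\ :\ \begin{array}{l}\mu_i\ge0,\ y_i\in\operatorname{dom}g^*,\\ \sum_i\mu_i1_{R_i}\equiv1\text{ on }X\end{array}\right\}.\tag{3.4}$$
This is $Z[g^*]$ for a formula with $N$ calls $\lambda_i=(\mu_i,y_i,b_i)$. The set $Z$ does not depend on $g$ and is defined by the linear constraints
$$\sum_i\mu_i1_{R_i}(x)=1,\qquad \tau\ge\langle v,x\rangle-f_0(x)-\sum_i1_{R_i}(x)\big(\langle y_i,F(x)\rangle-b_i\big)\qquad\forall x\in X.$$
For $\mathcal R=(X)$ we recover (1.1).

**Theorem 3.3.** *There is an absolute constant $c_0$ with the following property. For $\alpha,\beta>0$ and $\varepsilon\in(0,1/2)$ there is a family $\mathcal R$ of at most $C(\log(1/\varepsilon))^{c_0}$ sets such that*

1. *$h^*\le\rho_{\mathcal R}$ for every $g$;*
2. *$\rho_{\mathcal R}\le h^*+\varepsilon$ whenever $h-\alpha\|\cdot\|^2$ is convex and $g$ is differentiable with $\beta$-Lipschitz gradient on $\operatorname{conv}F(X)$.*

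*The constant $C$ depends only on $n$, $\alpha$, $\beta$, the diameter of $X$ and the Lipschitz constant of $F$.*

The family comes from the following geometric lemma.

**Lemma 3.4.** *For $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2)$ there are $N\le C(n,\gamma)(\log(1/\varepsilon))^{c_0}$ sets $R_i\subseteq[0,1]^n$ with the following property. For each $x'\in[0,1]^n$ there are weights $\mu_i\ge0$ and points $\omega_i$ such that, for all $x\in[0,1]^n$,*
$$\sum_i\mu_i1_{R_i}(x)=1,\qquad\sum_i\mu_i1_{R_i}(x)\|x-\omega_i\|^2\le\gamma\|x-x'\|^2+\varepsilon .$$

⟶ The proof is in Section 5.2.

**Proof of Theorem 3.3.** The first claim follows from Fenchel's inequality.

For the second, fix $\Lambda\ge\alpha$, depending only on the listed data, such that $D_g(F(x),F(\omega))\le\Lambda\|x-\omega\|^2$ for $x,\omega\in X$. Apply Lemma 3.4 on a cube containing $X$, with $\gamma=\alpha/\Lambda$ and additive error $\varepsilon/\Lambda$. Intersect the sets with $X$. We may assume $\omega_i\in X$, since projecting onto $X$ does not increase $\|x-\omega_i\|$ for $x\in X$.

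Given $v$, let $x'$ maximize $\langle v,\cdot\rangle-h$. Strong convexity gives
$$\langle v,x\rangle-h(x)\le h^*(v)-\alpha\|x-x'\|^2\qquad\forall x\in X.$$
Take the weights and points for $x'$, and set $y_i=\nabla g(F(\omega_i))$. The function conjugated in (3.4) then lies below $h$ at $x$ by exactly
$$\sum_i\mu_i1_{R_i}(x)D_g(F(x),F(\omega_i))\le\alpha\|x-x'\|^2+\varepsilon.$$
Adding the two inequalities proves the claim. ∎

### 3.2. A lower bound for approximate formulas

**Theorem 3.5.** *Suppose that $X$ has nonempty interior, that $f_0$ and $F$ are $C^2$ near $X$, and that $g$ is $C^2$. Suppose also that $\nabla^2g\succ0$ everywhere and $\nabla^2h\succ0$ on $X$. If condition (c) of Theorem 3.1 fails, then for each neighborhood $\Theta$ of $\theta_0$ there is $c_1>0$ such that, for all small $\varepsilon>0$, every formula with*
$$|Z[g_\theta^*](v)-h_\theta^*(v)|\le\varepsilon\qquad\forall v\in\mathbb R^n,\ \theta\in\Theta$$
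*makes at least $c_1\log(1/\varepsilon)$ calls.*

⟶ The proof is in Section 5.3.

For such smooth data the hypotheses of Theorem 3.3 hold uniformly for $\theta$ near $\theta_0$. The three theorems thus give a dichotomy.

**Corollary 3.6.** *Let the data satisfy the smoothness and definiteness assumptions of Theorem 3.5, and let $\Theta$ be a sufficiently small neighborhood of $\theta_0$. Let $N(\varepsilon)$ be the least number of calls needed for error $\varepsilon$ on $\Theta$. If (c) holds, then $N(\varepsilon)$ is bounded. Otherwise, for small $\varepsilon$,*
$$c_1\log(1/\varepsilon)\le N(\varepsilon)\le C(\log(1/\varepsilon))^{c_0}.$$

## 4. Relation of Theorem 3.1 to K-convexity

Let $K\subseteq\mathbb R^{1+m}$ be a closed convex cone. A map is *$K$-convex* if its inner product with each element of the dual cone of $K$ is convex. This is equivalent to convexity of its $K$-epigraph [11]. A function $G$ is *$K$-increasing* if $G(z+k)\ge G(z)$ for all $z$ and all $k\in K$.

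**Proposition 4.1.** *Condition (c) holds if and only if every $\bar x\in X$ admits a closed convex cone $K$ and a finite convex function $\tilde g$ such that*

- *$(f_0,F)$ is $K$-convex on a neighborhood of $\bar x$ in $X$,*
- *$\tilde g=g$ near $F(\bar x)$, and*
- *$(w_0,w)\mapsto w_0+\tilde g(w)$ is $K$-increasing.*

**Proof.** Given (c), take $Y$ as in (3.3). Let $K$ be the dual cone of $\{1\}\times Y$ and let $\tilde g=(g^*+\delta_Y)^*$. These have the three properties. Conversely, monotonicity places $(1,y)$ in the dual cone of $K$ for every subgradient $y$ of $\tilde g$, and (c) follows. ∎

### 4.1. Comparison with the global condition

If a formula must survive all translations, the local condition becomes global. This gives a converse to Theorem 2.1.

**Corollary 4.2.** *The conclusion of (a), or that of (b), holds for all $\theta$ with a single formula if and only if $f$ is convex. In that case one call suffices for the conjugate, and it is (1.1).*

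**Proof.** Given such a formula, Proposition 3.2 with $B=X$ shows that $l(\cdot,y)$ is convex for every gradient $y$ of $g$. As before, this extends to all subgradients. Then $f(x,u)$ is the maximum of the convex functions $l(x,y)+\langle y,u\rangle$ over these $y$.

Conversely, if $f$ is convex, then $l(\cdot,y)=\inf_u\{f(\cdot,u)-\langle y,u\rangle\}$ is convex for all $y\in\operatorname{dom}g^*$. Theorem 2.1 thus applies to every $g_\theta$. The construction for (b) works with $X_1=X$ and $Y_1=\operatorname{dom}g^*$. ∎

For slowly growing $g$, convexity of all translates already forces the global condition.

**Proposition 4.3.** *Suppose that $g(w)=o(\|w\|^2)$ as $\|w\|\to\infty$. If $f(\cdot,u)$ is convex for every $u$, then $f$ is jointly convex.*

**Proof.** Fix $y\in\operatorname{dom}g^*$ and let $G=g-\langle y,\cdot\rangle+g^*(y)\ge0$. For $x_\pm\in X$ with midpoint $x$, put
$$d_\pm=F(x_\pm)-F(x),\qquad\Delta=l(x,y)-\tfrac12l(x_+,y)-\tfrac12l(x_-,y).$$
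Convexity of $f(\cdot,w-F(x))$ gives $\frac12G(w+d_+)+\frac12G(w+d_-)\ge G(w)+\Delta$ for all $w$. Iterate this $k$ times, starting at $w=-k(d_++d_-)/2$. If $S_k$ is a sum of $k$ independent uniform signs, we obtain
$$k\Delta\le\mathbb E\,G\big(S_k(d_+-d_-)/2\big).$$
The right side is $o(k)$ because $\mathbb ES_k^2=k$. Hence $\Delta\le0$, so the continuous function $l(\cdot,y)$ is convex. Convexity of $f$ follows as in Corollary 4.2. ∎

### 4.2. Examples

**Example 4.4 (Least squares).** Let $f_0=0$ and $g=\frac12\|\cdot\|^2$. Let $F$ be $C^2$ with $F(\bar x)=0$ and $\nabla F(\bar x)$ injective, and let $X$ be a small ball around $\bar x$. Then $h_\theta$ is strongly convex for all $\theta$ near $\theta_0$. Condition (c) at $\bar x$ requires $\langle y,F\rangle$ to be convex for all small $y$, so it requires $F$ to be affine near $\bar x$. In every other case there is no exact formula, while (3.4) attains error $\varepsilon$ with polylogarithmically many calls.

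**Example 4.5 (Several pieces can be necessary).** Let $X=[0,2\pi]$, $f_0=0$, $g=\frac12\|\cdot\|^2$ and $F(x)=e^{2x}(\cos x,\sin x)$. Since $\langle F,F''\rangle=3e^{4x}>0$, condition (c) holds and (3.1) is exact. However, $h^*(0)=-1/2$, while $\rho_X^g(0)\ge0$ because $0\in\operatorname{conv}F(X)$. So (1.1) fails.

**Example 4.6 (Dilations are needed).** Let $X=[0,1]$, $f_0(x)=-x^2/2$, $F(x)=x$ and $g(w)=w^2$. Condition (c) fails. Still, for every $\theta$ with $\sigma=1$,
$$h_\theta(x)=(1-x)g_\theta(0)+xg_\theta(1)+x^2/2-x,$$
which is a formula with two calls. This example also shows that the growth bound in Proposition 4.3 is sharp.

For these data a cover of $X$ is much less efficient than (3.4). If $N$ sets cover $X$, one of them, say $R$, contains points $x,x'$ with $|x-x'|\ge1/N$. Averaging over these two points in (2.1) gives $\rho_R^g(v)-h^*(v)\ge(x-x')^2/8$ at $v=(x+x')/2$. Thus a formula of type (3.1) needs $N\ge(8\varepsilon)^{-1/2}$ for error $\varepsilon$.

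**Example 4.7 (Finiteness of $g$ is needed).** Let $X=[0,3]$, $f_0=0$, $F(x)=x/(1+x)$ and $g=\delta_{(-\infty,1/2]}$. Then $f$ is not convex near $(1,0)$. Yet the two calls $(1+x,x,t)\in\mathcal C(g_\theta)$ and $(1,w,\tau)\in\mathcal C(g_\theta)$, with $x\in X$ and $t,w$ free, describe $\operatorname{epi}h_\theta$.

The results have three limits. They count calls and not the cost of describing $Z$, so Theorem 3.3 is not a running time bound. They do not cover expressions that use $\mathcal C(g)$ and $\mathcal C(g^*)$ simultaneously. Finally, we do not determine the optimal exponent in Corollary 3.6.

## 5. Omitted proofs

### 5.1. Proof of Proposition 3.2

Write $L=l(\cdot,y)$ and $r(d)=g(\bar w+d)-g(\bar w)-\langle y,d\rangle$. Then $0\le r(d)=o(\|d\|)$ and
$$E_0=\{(d,t):\ t\ge\langle y,d\rangle+r(d)\}.$$
In particular $0\in E_0$ and $\sigma E_0\subseteq E_0$. For $x\in B$ the function
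$$h_x:=h_{\theta(x,1)}=L+r\big(F(\cdot)-F(x)\big)$$
is convex. For $x\in B':=B\cap\operatorname{rint}X$ choose $v_x\in\partial h_x(x)$.

We will color $B'$ with at most $3^N$ colors so that
$$L(x')\ge L(x)+\langle v_x,x'-x\rangle\qquad\text{whenever $x$ and $x'$ have the same color.}\tag{5.1}$$

**Step 1: the coloring under (a).** For $\zeta=(v,\tau,\lambda)\in Z$ define
$$\operatorname{gap}_x(\zeta)=\tau-\langle v,x\rangle+L(x).$$
The set $Z$ is convex and $h_{\theta(x,\sigma)}^*(v)\ge\langle v,x\rangle-L(x)$. Hence, for $\zeta^j\in Z$ and $T_j\ge0$,
$$\sum_jT_j\lambda_i^j\ge0\ \text{ on }p_x+\sigma E_0\text{ for all }i\quad\Longrightarrow\quad\sum_jT_j\operatorname{gap}_x(\zeta^j)\ge0.\tag{5.2}$$
Let $Z_x$ be the set of $\zeta\in Z$ whose components $\lambda_i$ are all nonnegative on $p_x+E_0$. On $Z_x$ we have $\operatorname{gap}_x\ge0$ and
$$\lambda_i\ge(1-\sigma)\lambda_i(p_x)\ge0\qquad\text{on }p_x+\sigma E_0.\tag{5.3}$$
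Let $\kappa_i(x)\in[0,\infty]$ be the infimum of the constants $\kappa\ge0$ such that $\lambda_i(p_x)\le\kappa\operatorname{gap}_x(\zeta)$ on $Z_x$. The color of $x$ records, for each $i$, whether $\kappa_i(x)$ is zero, positive and finite, or infinite.

Let $x$ and $x'$ have the same color, and let $\eta>0$ be small. The formula is exact for the epigraph $p_{x'}+E_0-\eta e$, whose composite function is $h_{x'}-\eta$. So there is $\zeta=(v_{x'},\tau,\lambda)\in Z$ with all $\lambda_i$ nonnegative on this epigraph and
$$\tau\le\langle v_{x'},x'\rangle-L(x')+2\eta.$$
Then $\zeta\in Z_{x'}$ and $\operatorname{gap}_{x'}(\zeta)\le2\eta$.

We bound how negative $\lambda_i$ can be on $p_x+\sigma E_0$. For $z\in E_0$,
$$\lambda_i(p_x+\sigma z)=\lambda_i(p_x)+\sigma\big(\lambda_i(p_{x'}+z)-\lambda_i(p_{x'})\big)\ge-V_i,$$
where $V_i:=\max\{0,\lambda_i(p_{x'})-\lambda_i(p_x)\}$.

Suppose $\kappa_i(x')<\infty$, and let $\mu_i$ be the vertical coefficient of $\lambda_i$. Since $\lambda_i(p_{x'}-\eta e)\ge0$, we have
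$$\eta\mu_i\le\lambda_i(p_{x'})\le2\eta\,\kappa_i(x').$$
Put $d=F(x)-F(x')$. The vector $\sqrt\eta\,(p_x-p_{x'})+r(\sqrt\eta\,d)e$ lies in $E_0$. Evaluating $\lambda_i$ at $p_{x'}$ plus this vector gives
$$V_i\le2\kappa_i(x')\,\frac{\eta+r(\sqrt\eta\,d)}{\sqrt\eta}.\tag{5.4}$$
Thus $V_i=0$ if $\kappa_i(x')=0$, and $V_i\to0$ as $\eta\to0$ if $\kappa_i(x')$ is finite.

Now take any $i$ with $\kappa_i(x)>0$ and any $\kappa\in(0,\kappa_i(x))$. There is $\zeta^i\in Z_x$ whose $i$th component satisfies $\lambda^i_i(p_x)>\kappa\operatorname{gap}_x(\zeta^i)$. Give it the weight
$$T_i=\frac{V_i}{(1-\sigma)\lambda_i^i(p_x)}.$$
By (5.3), this weight compensates the deficit $V_i$ and does not harm the other components. It contributes at most $V_i/((1-\sigma)\kappa)$ to the total gap. Indices with $\kappa_i(x)=0$ need no compensation, because the colors agree.

Apply (5.2) to $\zeta+\sum_iT_i\zeta^i$ and let each $\kappa$ increase to $\kappa_i(x)$. We obtain
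$$L(x)-L(x')-\langle v_{x'},x-x'\rangle+2\eta\ \ge\ \operatorname{gap}_x(\zeta)\ \ge\ -\sum_{i:\ 0<\kappa_i(x)<\infty}\frac{V_i}{(1-\sigma)\kappa_i(x)}.$$
By (5.4) the right side tends to zero with $\eta$. Exchanging $x$ and $x'$ gives (5.1).

**Step 2: the coloring under (b).** For $\zeta=(x'',\tau,\xi)\in Z$ define instead
$$\operatorname{gap}_x(\zeta)=\tau-L(x)-\langle v_x,x''-x\rangle,$$
and let $s_i$ be the first coordinate of $\xi_i$. Let $\mathcal C_x$ be the closed cone over $p_x+E_0$. Since $v_x\in\partial h_x(x)$, a nonnegative combination of elements of $Z$ has nonnegative total gap whenever all its $\xi$-components lie in $\mathcal C_x$.

Let $Z_x$ be the set of $\zeta\in Z$ whose components all lie in the closed cone over $p_x+\sigma E_0+\eta e$ for some $\eta>0$. These cones are contained in $\mathcal C_x$. Let $\kappa_i(x)$ be the infimum of the $\kappa\ge0$ with $s_i\le\kappa\operatorname{gap}_x(\zeta)$ on $Z_x$, and color as in Step 1.

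If $\kappa_i(x)>0$, some fixed element of $Z_x$ has $s_i>0$. Its $i$th component is interior to $\mathcal C_x$. Adding a multiple of this element therefore corrects an error of norm $V$ in the $i$th component, at a cost $O(V)$ in total gap.

Let $x$ and $x'$ have the same color. For small $\eta$, exactness for $p_{x'}+\sigma E_0+\eta e$ gives $\zeta=(x',\tau,\xi)\in Z_{x'}$ with $\tau\le L(x')+2\eta$. Each $\xi_i$ is a point of $\mathcal C_x$ plus the error $(0,s_i(p_{x'}-p_x))$. There are three cases.

- If $\kappa_i(x')=0$, then $s_i=0$ and there is no error.
- If $0<\kappa_i(x')<\infty$, then $s_i\le2\eta\kappa_i(x')$ and the error is $O(\eta)$.
- If $\kappa_i(x')=\kappa_i(x)=\infty$, then for any $S>0$ we can add, at cost at most $\eta$, a multiple of an element of $Z_x$ with $i$th component $S(1,p_x+\sigma z)$, where $z\in E_0$. This component absorbs every error in $\{0\}\times S(1-\sigma)E_0$. Since $r(d)=o(\|d\|)$, the distance from $s_i(p_{x'}-p_x)$ to $S(1-\sigma)E_0$ tends to zero as $S\to\infty$. For large $S$ the remaining error is at most $\eta$.

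After correcting the remaining errors we get $\operatorname{gap}_x(\zeta)\ge-O(\eta)$. Letting $\eta\to0$ proves (5.1).

**Step 3: removing the colors.** Fix any $x,x'\in B'$. For an integer $k$ and $0\le j\le k$, put
$$x_j=x+\tfrac jk(x'-x),\qquad\gamma_j=\langle v_{x_j},x'-x\rangle.$$
Since $F$ is Lipschitz, there are $\varepsilon_k\to0$ with $r(\pm(F(x_{j+1})-F(x_j)))\le\varepsilon_k/k$ for all $j$. The subgradient inequalities for $h_{x_j}$ and $h_{x_{j+1}}$ give
$$\gamma_j-\varepsilon_k\le k\big(L(x_{j+1})-L(x_j)\big)\le\gamma_{j+1}+\varepsilon_k.\tag{5.5}$$
So a single step decreases $\gamma_j$ by at most $2\varepsilon_k$. If $i<j$ and $x_i,x_j$ have the same color, then (5.1), used in both directions, gives $\gamma_i\le\gamma_j$.

To go from index $0$ to index $j$, jump to the last index not exceeding $j$ that has the current color, take one step if $j$ has not been reached, and repeat. Each color is left at most once. Therefore $\gamma_j\ge\gamma_0-2\cdot3^N\varepsilon_k$ for every $j$. Summing the left inequality in (5.5) yields
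$$L(x')-L(x)\ge\langle v_x,x'-x\rangle-(2\cdot3^N+1)\varepsilon_k.$$
Letting $k\to\infty$ shows that $L$ has a supporting affine function on $B'$ at every point, so $L$ is convex on $B'$. The set $B'$ is dense in $B$ and $L$ is continuous, so $L$ is convex on $B$. ∎

### 5.2. Proof of Lemma 3.4

We use the following result on two-party communication, based on noisy binary search ([10, 19]; see also [2]).

> For $\delta\in(0,1/2)$ there is a public-coin protocol that exchanges $O(\log(b/\delta))$ bits, with an absolute implied constant, and that finds the first position at which two distinct $b$-bit strings differ with probability at least $1-\delta$.

Let $\delta=\gamma/52$ and $M=2^\ell$, where $\ell\ge1$ is the least integer with $3n/M^2\le\varepsilon$. We first work on the grid $P=\{0,\dots,M\}^n$. Fix an integer $k=k(n,\delta)$ with
$$2\sqrt n\,2^k+1<4^k,\qquad n\,(2^{1-k}n/\delta)^2\le\delta.\tag{5.6}$$

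**The protocol.** Alice holds $p\in P$ and Bob holds $p'\in P$. Suppose that $d=\|p-p'\|_\infty\ge1$. They draw a public uniform shift $q\in\{0,\dots,2M-1\}^n$. Let $j\ge0$ be the least integer with
$$\lfloor(p+q)/2^j\rfloor=\lfloor(p'+q)/2^j\rfloor,$$
where floors are taken coordinatewise. Then $d\le2^j$ and $j\le\ell+2$. For $i\le\ell+1$ the shift is uniform modulo $2^i$. It follows that $\Pr[j>i]\le nd/2^i$ for every $i\ge0$.

Write the binary digits of $p+q$ and of $p'+q$ level by level, most significant level first. The first position where the two strings differ determines $j$. The players find it with the protocol above and announce an estimate $\hat\jmath$. Call the run *good* if
$$d\le2^{\hat\jmath}\le2nd/\delta.$$
A run is good with probability at least $1-2\delta$. Finally, Alice sends $\lfloor2^{k-\hat\jmath}p\rfloor$ modulo $4^k$.

**The sets.** As in [18], sample $T$ independent values of the public coins. By Hoeffding's inequality and a union bound over $P\times P$, some sample with $T=O(n\ell/\delta^2)$ has the following property: for every pair of distinct inputs, at most $3\delta T$ runs are not good.

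For each sampled value the protocol is deterministic, so its transcripts partition $P\times P$ into rectangles. List the nonempty rectangles from all $T$ values as $A_i\times A_i'$, $i=1,\dots,N$. Then $N\le C(n,\gamma)\ell^{c_0}$ for an absolute constant $c_0$.

Given $p'$, let $\mu_i=1_{A_i'}(p')/T$, and let $o_i$ be a point of $A_i$ nearest to $p'$. Then $\sum_i\mu_i1_{A_i}(p)=1$ for all $p\in P$. If $p\in A_i$, the choice of $o_i$ gives
$$\|p-o_i\|\le2\|p-p'\|.\tag{5.7}$$

Suppose that $(p,p')\in A_i\times A_i'$ and that the corresponding run is good. By (5.7), the integer vectors $\lfloor2^{k-\hat\jmath}p\rfloor$ and $\lfloor2^{k-\hat\jmath}o_i\rfloor$ differ by at most $2\sqrt n\,2^k+1$ in each coordinate. They agree modulo $4^k$, since $p$ and $o_i$ produce the same transcript. By (5.6) they are equal. Hence
$$\|p-o_i\|^2\le n\,4^{\hat\jmath-k}\le\delta\|p-p'\|^2.$$
Using (5.7) for the other runs gives
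$$\sum_i\mu_i1_{A_i}(p)\|p-o_i\|^2\le13\delta\|p-p'\|^2.$$
By (5.7) this also holds when $p=p'$.

**Rounding.** Let $R_i=\{x\in[0,1]^n:\lfloor Mx\rfloor\in A_i\}$. Given $x'$, take $p'=\lfloor Mx'\rfloor$ and $\omega_i=o_i/M$. For $p=\lfloor Mx\rfloor$ we have
$$\|x-\omega_i\|^2\le\frac{2\|p-o_i\|^2+2n}{M^2},\qquad\frac{\|p-p'\|^2}{M^2}\le2\|x-x'\|^2+\frac{2n}{M^2}.$$
The weighted sum in the lemma is thus at most $52\delta\|x-x'\|^2+3n/M^2\le\gamma\|x-x'\|^2+\varepsilon$. ∎

### 5.3. Proof of Theorem 3.5

**Step 1: a segment of negative curvature.** Shrink $\Theta$ so that $\nabla^2h_\theta\succ0$ on $X$ for $\theta\in\Theta$. Suppose (c) fails at $\bar x$. Then there are $x_0\in\operatorname{int}X$ and $w$, arbitrarily close to $\bar x$ and $F(\bar x)$, such that $\nabla_x^2l(x_0,\nabla g(w))$ has a negative eigenvalue. Replacing $g$ by a nearby translate and shrinking $\Theta$, we may assume $w=F(x_0)$.

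Let $d$ be a corresponding eigenvector. By (1.2),
$$0<\langle d,\nabla^2h(x_0)d\rangle<\langle\nabla F(x_0)d,\nabla^2g(w)\nabla F(x_0)d\rangle.$$
Write $J(w,w')=g(w)+g(w')-2g(\frac{w+w'}2)$. By Taylor's theorem there are $\gamma\in(0,1/3)$, $c_2>0$ and a short segment from $x_0$ in direction $d$ on which
$$\begin{aligned}
D_h(x,x')&\le(1-3\gamma)D_g(F(x),F(x')),\\
c_2\|x-x'\|^2&\le\min\{D_g(F(x),F(x')),\,J(F(x),F(x'))\}.
\end{aligned}\tag{5.8}$$

Put $\eta=\sqrt\varepsilon$ and $M=\lfloor\varepsilon^{-1/10}\rfloor$, so that $\sqrt\eta=o(M^{-2})$. Choose equally spaced points $x_1,\dots,x_M$ spanning the segment, and write
$$v_j=\nabla h(x_j),\qquad w_j=F(x_j),\qquad z_j=(w_j,g(w_j)),\qquad E=\operatorname{epi}g.$$
For a fixed small $\alpha\in(0,1)$ and all small $\varepsilon$, the sets
$$E_j^+=(1+\alpha)E-\alpha z_j,\qquad E_j^-=(1-\alpha)E+\alpha z_j-\eta e$$
are epigraphs of functions $g_\theta$ with $\theta\in\Theta$. The implied constants below do not depend on $Z$, $N$, $\varepsilon$ or the indices.

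**Step 2: multipliers.** The composite function for $E_j^+$ is convex, and it has the same value and gradient as $h$ at $x_j$. So there are $(v_j,\tau_j,\lambda^j)\in Z$ with $\tau_j\le h^*(v_j)+2\varepsilon$ and $\lambda_i^j\ge0$ on $E_j^+$ for all $i$.

The composite function for $E_k^-$ equals $h(x_k)-\eta$ at $x_k$. Suppose that a probability vector $\pi$ satisfies $\sum_j\pi_j\lambda_i^j\ge0$ on $E_k^-$ for all $i$. Convexity of $Z$ and accuracy of the formula then give
$$\sum_j\pi_jD_h(x_k,x_j)\ge\eta-3\varepsilon.$$
Apply the minimax theorem [23] on the product of the simplex and $N$ copies of the convex cone $\{s(1,\zeta):s\ge0,\ \zeta\in E_k^-\}$. It yields $s_i^k\ge0$ and $\zeta_i^k\in E_k^-$ with
$$\sum_is_i^k\lambda_i^j(\zeta_i^k)\le D_h(x_k,x_j)-\eta+4\varepsilon\qquad\forall j,k.\tag{5.9}$$
Write $\zeta_i^k=(1-\alpha)z_i^k+\alpha z_k-\eta e$ with $z_i^k=(w_i^k,t_i^k)\in E$.

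For $y\in\operatorname{dom}g^*$ let $a_y(w,t)=t-\langle y,w\rangle+g^*(y)$. This affine function has infimum $0$ on $E$, and hence infimum $-\alpha a_y(z_j)$ on $E_j^+$. So there are $\mu_i^j\ge0$ and $y_i^j\in\operatorname{dom}g^*$ such that, everywhere,
$$\lambda_i^j\ge\mu_i^j\big(a_{y_i^j}+\alpha a_{y_i^j}(z_j)\big).$$
Substituting in (5.9) gives
$$\sum_i\mu_i^js_i^kP_i^{jk}\le D_h(x_k,x_j)-\eta+4\varepsilon,\tag{5.10}$$
where
$$P_i^{jk}=(1-\alpha)a_{y_i^j}(z_i^k)+\alpha a_{y_i^j}(z_k)+\alpha a_{y_i^j}(z_j)-\eta.$$
We will also use the following consequence of Fenchel's inequality at the midpoint:
$$a_y(w,t)+a_y(w',t')\ge J(w,w')\qquad\forall(w,t),(w',t')\in E.\tag{5.11}$$

**Step 3: the case $j=k$.** Let $I_k=\{i:P_i^{kk}<0\}$. Since $P_i^{kk}\ge-\eta$, inequality (5.10) gives
$$\sum_{i\in I_k}\mu_i^ks_i^k\ge1-4\sqrt\varepsilon.\tag{5.12}$$
For $i\in I_k$, both $a_{y_i^k}(z_k)$ and $a_{y_i^k}(z_i^k)$ are $O(\eta)$. We claim that
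$$\|y_i^k-\nabla g(w_k)\|=O(\sqrt\eta),\qquad\|w_i^k-w_k\|=O(\sqrt\eta).\tag{5.13}$$
The first estimate follows from
$$a_y(z_k)\ge\langle y-\nabla g(w_k),p\rangle-D_g(w_k+p,w_k)$$
by optimizing over $\|p\|=\sqrt\eta$. The second follows from (5.11), because $J(\cdot,w_k)$ grows quadratically near $w_k$ and is nondecreasing along rays from $w_k$.

**Step 4: the case $j\ne k$.** By (5.8) and (5.11), for small $\varepsilon$ and all $i$,
$$P_i^{jk}\ge\alpha J(w_j,w_k)-\eta\ge0.$$
For $(w,t)\in E$ we have $a_y(w,t)\ge g(w)-g(w_j)-\langle y,w-w_j\rangle$. Together with (5.13), this gives for $i\in I_j\cap I_k$
$$P_i^{jk}\ge D_g(w_k,w_j)-O(\sqrt\eta)=(1-o(1))D_g(w_k,w_j).$$
Since $4\varepsilon\le\eta$, inequalities (5.8) and (5.10) imply, for small $\varepsilon$,
$$\sum_{i\in I_j\cap I_k}\mu_i^js_i^k\le1-2\gamma.\tag{5.14}$$

**Step 5: packing.** Let $q_k\in\mathbb R^N$ have coordinates $\sqrt{\mu_i^ks_i^k}$ for $i\in I_k$ and zero elsewhere. For $j\ne k$, the Cauchy–Schwarz inequality and (5.14) give
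$$\langle q_j,q_k\rangle=\sum_{i\in I_j\cap I_k}\sqrt{(\mu_i^js_i^k)(\mu_i^ks_i^j)}\le1-2\gamma.$$
By (5.12), for small $\varepsilon$ the unit vectors $q_k/\|q_k\|$ have pairwise inner products at most $1-\gamma$. Their pairwise distances are therefore at least $\sqrt{2\gamma}$. Comparing volumes of balls gives
$$\lfloor\varepsilon^{-1/10}\rfloor=M\le\big(1+\sqrt{2/\gamma}\big)^N,$$
which proves the theorem. ∎
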